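# The Oracle Complexity of Lagrangian Cuts at Binary States

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic dual dynamic integer programming (SDDiP) obtains its cuts from a Lagrangian dual, and each evaluation of the dual function is a mixed integer program (MIP). At a binary state this dual has an unbounded set of optimal solutions. All of them give tight cuts, but of very different strength, so recent methods seek an optimal multiplier of small norm. We ask how many MIPs this takes. We first prove that, at a binary state in dimension $d$, the subgradient method with Polyak's step and exact subproblem solutions converges geometrically with ratio $e^{-1/(6d)}$, whatever the conditioning. Its distance from the starting point never exceeds twice that of the nearest optimal multiplier. We then take the local copies of the state to be binary, and allow access to the stage problem only through its Lagrangian subproblems. For $2\le\alpha\le d$, we show that $\Theta(d/\alpha)$ subproblems are necessary and sufficient, with or without randomization, to find a tight cut within a factor $\alpha$ of the minimum $\ell_1$-norm. A factor $1+\varepsilon\le2$ takes $O(d\log(2/\varepsilon))$ subproblems. For the exact minimum with arbitrary real data, every deterministic algorithm needs $\Omega(2^d/\sqrt d)$ subproblems in the worst case, whereas a randomized algorithm needs only $2^{O(\sqrt{d\log d})}$ in expectation.

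**Keywords:** multistage stochastic integer programming, Lagrangian cuts, subgradient method, oracle complexity

## 1 Introduction

This paper studies the number of MIPs that must be solved to obtain one good Lagrangian cut. We begin with the setting and the question, then review earlier work and list our results.

### 1.1 Lagrangian Cuts in SDDiP

Zou, Ahmed and Sun [24] introduced SDDiP for multistage stochastic integer programs with binary state variables. Fix a node and an iteration of their algorithm. Let $Q(z)$ be the optimal value of the nodal problem, with the current cost-to-go approximation, when the local copy of the parent's state equals $z$. The copy ranges over $Z=[0,1]^d$ (*continuous copies*) or $Z=\{0,1\}^d$ (*binary copies*). Both choices are allowed in [24].

At a trial state $\hat x\in\{0,1\}^d$, the backward step solves

$$\max_{\pi\in\mathbb R^d}h(\pi),\qquad h(\pi):=\min_{z\in Z}\big\{Q(z)+\pi^\top(\hat x-z)\big\}.\tag{1.1}$$

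Every $\pi$ gives a valid cut $\theta\ge h(\pi)+\pi^\top(x-\hat x)$. For a linear nodal problem over a compact mixed integer polyhedral set, the optimal value of (1.1) is $Q(\hat x)$ [24, Theorem 3]. An optimal $\pi$ therefore gives a cut that is tight at $\hat x$, called a *Lagrangian cut*. Each evaluation of $h$ is a MIP. A single evaluation, at the LP dual solution, gives the strengthened Benders' cut.

Tightness alone is cheap. With binary copies, the integer optimality cut of Laporte and Louveaux [14] comes from an optimal solution of (1.1) that has a closed form [2]. Yet in [24, Table 1] these cuts leave gaps above 50% after five hours. Lagrangian cuts computed by a subgradient method converge there in at most 110 iterations.

The expense of solving (1.1) is thus justified by *which* optimal solution is found. This leads to our question: **how many MIPs does it take to find a tight cut of guaranteed quality, and does the subgradient method find one?**

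### 1.2 Prior Work

Several authors treat the degeneracy of (1.1) by a second optimization over the multipliers, in the spirit of Magnanti and Wong [17]. Yang and Yang [23] use minimum-norm and Pareto-optimal multipliers. Füllner, Sun and Rebennack [11] and Bansal and Küçükyavuz [3] use normalized duals. Deng and Xie [10] describe the optimal set, extend the dual to mixed integer states through ReLU functions, and strengthen closed-form cuts by linear programming. Chen and Luedtke [7] save work by restricting the multipliers to a subspace. Iteration bounds for SDDiP, such as Leclère's [15], take the cuts as given. We know of no earlier analysis of the trade-off between the norm of a tight cut and the number of MIPs spent on it.

The available bounds come from general convex optimization. Let $R$ be the distance from the starting point to the optimal set. The subgradient method with Polyak's step [21] reaches a gap $\varepsilon$ in $O(dR^2/\varepsilon^2)$ steps. The much more expensive center-of-gravity method needs $O(d\log(dR/\varepsilon))$ evaluations [18].

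On polyhedral functions, Polyak's method is the relaxation method of Agmon [1], whose rate depends on a condition number [12]. For nonnegative inequalities, that analysis gives a rate depending only on $d$ if one projects onto the *farthest* violated halfspace. A Lagrangian subproblem returns the largest *residual* instead. The standard argument then gives $O(d^2)$ steps per halving of the distance with binary copies, and no bound in terms of $d$ with continuous copies. Lee [16] studies a projected Polyak method with an overestimated target.

In one dimension, Polyak's method is Newton's method. Radzik [22] showed that the product of its residual and its slope falls geometrically, and our Theorem 1 can be read as a multidimensional version of his lemma.

With binary copies, a Lagrangian subproblem is a *demand query* in the sense of auction theory [5]. Blikstad et al. [4] bound the query complexity of bipartite matching by a volume argument, and we use the same idea in Section 4.1. Known bounds for exact linear programming with an oracle depend on the right-hand sides [9]. Our randomized algorithm applies Clarkson's reweighting [8] recursively to groups of constraints, an idea due to Chan [6].

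### 1.3 Contributions

We call a tight cut *$\alpha$-minimal* if its distance from a given reference slope is within a factor $\alpha$ of the smallest possible (Definition 1). All subproblems are solved exactly.

1. For either kind of copy, we prove that Polyak's method has gap at most $2dR\,e^{-k/(6d)}$ after $k$ steps (Theorem 1). At a binary state it therefore matches the center-of-gravity bound, and it is exponentially faster than its classical guarantee. With binary copies, $4d+1$ subproblems give an exactly tight cut that is $2.5$-minimal in the Euclidean norm (Corollary 1).

2. With binary copies, we determine the oracle complexity of $\alpha$-minimal cuts (Theorems 3 and 4). For the $\ell_1$-norm and $2\le\alpha\le d$, it is $\Theta(d/\alpha)$. For the Euclidean norm and $\alpha\ge2$, it is $\Theta(d/\alpha^2)$ up to an additive $O(\log d)$. The lower bounds hold for randomized algorithms, so the subgradient method is optimal, up to a constant factor, for the quality that it guarantees.

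3. With binary copies and arbitrary real data, we show that a deterministic algorithm for the exactly $\ell_1$-minimal cut needs $\Omega(2^d/\sqrt d)$ subproblems (Theorem 5). Randomization reduces this to $2^{O(\sqrt{d\log d})}$ in expectation (Theorem 6).

Section 2 rewrites the dual as a covering problem and defines the oracle. Section 3 analyzes the subgradient method. Sections 4 and 5 treat approximately and exactly minimal cuts, and Section 6 concludes.

## 2 The Dual at a Binary State

We take $d\ge2$ and make the following assumption.

**(A1)** The value $Q(\hat x)$ is finite and known, the minimum in (1.1) is attained for every $\pi$, and $h(\pi)=Q(\hat x)$ for some $\pi$. With binary copies, $Q$ is finite on $Z$.

This holds in the setting of [24], where computing $Q(\hat x)$ costs one MIP.

Fix a *reference slope* $\pi^0$, for example zero or the slope of the Benders' cut. With absolute values taken componentwise, substitute

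$$\pi_j=\pi^0_j+(2\hat x_j-1)\lambda_j,\qquad u=|z-\hat x|.$$

Since $\hat x$ is binary, $z\mapsto u$ is a bijection of $Z$. Put $D(u):=Q(\hat x)+(\pi^0)^\top(z-\hat x)-Q(z)$, so that $D(0)=0$. The duality gap is

$$G(\lambda):=Q(\hat x)-h(\pi)=\max_{u\in Z}\{D(u)-\lambda^\top u\}\ge0.\tag{2.1}$$

The optimal set is $\Lambda:=\{\lambda:\lambda^\top u\ge D(u)\ \forall u\in Z\}$, and $\lambda\in\Lambda$ gives the tight cut

$$\theta\ge Q(\hat x)+(\pi^0)^\top(x-\hat x)-\lambda^\top|x-\hat x|.\tag{2.2}$$

**Lemma 1.** *(i) $G$ is nonincreasing in every coordinate, and $\Lambda+\mathbb R^d_+=\Lambda$.*

*(ii) For every $\lambda$, the cut (2.2) with multiplier $\lambda+G(\lambda)\mathbf 1$ is valid at all binary states. With binary copies, $\lambda+G(\lambda)\mathbf 1\in\Lambda$.*

*Proof.* Part (i) holds because $u\ge0$. For (ii), every binary $u\ne0$ satisfies $D(u)-\lambda^\top u\le G(\lambda)\le G(\lambda)\mathbf 1^\top u$. □

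A norm is *absolute* if it depends only on the absolute values of the coordinates. Such a norm is monotone on $\mathbb R^d_+$. Write $\lambda^+$ for the positive part of $\lambda$. If $\lambda\in\Lambda$, then $\lambda^+\in\Lambda$. Hence $r^*:=\min_{\lambda\in\Lambda}\|\lambda\|$ is attained at some $\lambda^*\ge0$.

**Definition 1.** Given an absolute norm and $\alpha\ge1$, a multiplier $\lambda$ and its cut are *$\alpha$-minimal* if $\lambda\in\Lambda$ and $\|\lambda^+\|\le\alpha r^*$.

Negative entries only strengthen (2.2), so they are not charged. Three cases are of particular interest.

- The Euclidean norm with $\pi^0=0$ gives the minimum-norm cut.
- The quantity $\|\lambda^+\|_1$ is the largest amount by which (2.2) falls below the hyperplane of slope $\pi^0$ through $(\hat x,Q(\hat x))$, over all states.
- If $\pi^0$ is chosen so that $D(e_j)=0$ for all $j$, then $\Lambda\subseteq\mathbb R^d_+$. The $\ell_1$-norm with weights $|\bar x-\hat x|$ then gives the Magnanti–Wong cut for the core point $\bar x\in(0,1)^d$.

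The following proposition shows one way in which the norm controls the number of cuts.

**Proposition 1.** *Let $\pi^0=0$, let $\varepsilon>0$, and let $m\le d$ be a positive integer. Suppose valid and tight cuts for one function $Q$ are generated at binary states $x^1,x^2,\dots$, each with $\|\lambda^+\|_1\le m\varepsilon/2$. Then there are at most $m2^{d-\lfloor d/m\rfloor}$ indices $i$ for which every earlier cut underestimates $Q(x^i)$ by more than $\varepsilon$.*

The proof is in the Appendix. For integer optimality cuts the corresponding count can be $2^d$, since each such cut improves on the trivial lower bound at only one state.

**Definition 2.** An *oracle call* specifies $\lambda\in\mathbb R^d$ and may fix some coordinates of $u$ at 0 or 1. It returns a maximizer $u$ in (2.1), subject to these fixings, together with $D(u)$. Algorithms must work however the oracle breaks ties.

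A call is one MIP, no larger than the nodal problem. We count calls and disregard other computation.

## 3 The Subgradient Method

In this section we analyze the subgradient method for (1.1). The optimal value is known, so Polyak's step requires no tuning.

**Algorithm 1 :: Subgradient method with Polyak's step**

> Initialize $\lambda_0\leftarrow0$
>
> **for** $k=0,1,\dots$ **do**
>
> &emsp;call the oracle at $\lambda_k$ to get a maximizer $u_k$ and $G_k:=G(\lambda_k)$
>
> &emsp;**if** $G_k=0$ **then** stop
>
> &emsp;$\lambda_{k+1}\leftarrow\lambda_k+G_ku_k/\|u_k\|_2^2$
>
> **end for**

If the method stops, we extend the sequences $\lambda_k$ and $G_k$ as constants. When $\pi^0$ is the LP dual solution, the first call produces the strengthened Benders' cut.

Let $\lambda^*$ be the point of $\Lambda$ with the least Euclidean norm, and let $R=\|\lambda^*\|_2$.

**Lemma 2.** *The vectors $\lambda_k$ are nondecreasing and the gaps $G_k$ are nonincreasing. Moreover, $\|\lambda_k\|_2\le2R$ and $G_k\le R\|u_k\|_2$.*

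*Proof.* Monotonicity follows from $u_k\ge0$ and Lemma 1. Since $u_k^\top\lambda^*\ge D(u_k)$, we have $u_k^\top(\lambda^*-\lambda_k)\ge G_k$. Each step therefore satisfies

$$\|\lambda_{k+1}-\lambda^*\|_2^2\le\|\lambda_k-\lambda^*\|_2^2-G_k^2/\|u_k\|_2^2.$$

Thus $\|\lambda_k-\lambda^*\|_2\le R$. The two bounds follow from the triangle and Cauchy–Schwarz inequalities. □

### 3.1 A Rate That Depends Only on the Dimension

**Theorem 1.** *Assume (A1), with either kind of copy. Then Algorithm 1 satisfies $G_K\le2dR\,e^{-K/(6d)}$ for every $K\ge0$.*

*Proof.* Let $\Gamma=d$, so that $\|u\|_1\le\Gamma$ for all $u\in Z$. We may assume $G_K>0$. For $k\le K$ define the nonnegative vectors

$$v_k:=G_ku_k,\qquad \delta_k:=\frac{v_k}{\|v_k\|_2^2}=\frac{\lambda_{k+1}-\lambda_k}{G_k^2},\qquad w_k:=\sum_{i<k}\delta_i.$$

**Claim 1.** $v_k^\top w_k\le1$.

*Proof of Claim 1:* Let $a_i:=u_k^\top(\lambda_{i+1}-\lambda_i)\ge0$. For $j<k$, the inequality $G_j\ge D(u_k)-\lambda_j^\top u_k$ gives

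$$\sum_{i=j}^{k-1}a_i=u_k^\top(\lambda_k-\lambda_j)\le G_j-G_k.$$

The gaps are nonincreasing, so for $s\ge G_k$ the set $\{i<k:G_i\le s\}$ is empty or has the form $\{j,\dots,k-1\}$. The sum of the $a_i$ over this set is therefore at most $s-G_k$. Using $G_i^{-2}=\int_{G_i}^\infty2s^{-3}\,ds$, we obtain

$$u_k^\top w_k=\sum_{i<k}\frac{a_i}{G_i^2}\le\int_{G_k}^\infty\frac{2(s-G_k)}{s^3}\,ds=\frac1{G_k}.\qquad\diamond$$

Let $\eta:=1/(G_0\Gamma)$ and $y_k:=w_k+\eta\mathbf 1$.

**Claim 2.** The product of the coordinates of $y_K$ is at least $(3/2)^K\eta^d$.

*Proof of Claim 2:* Claim 1 and $\|v_k\|_1\le G_0\Gamma$ give $v_k^\top y_k\le2$. Also $v_k^\top\delta_k=1$ and $v_k\ge0$. So some coordinate of $\delta_k$ is at least half the corresponding coordinate of $y_k$. In $y_{k+1}=y_k+\delta_k$, that coordinate grows by a factor of at least $3/2$, and no coordinate decreases. $\diamond$

We now bound $w_K$ from above. Claim 1 is equivalent to $w_k^\top\delta_k\le\|\delta_k\|_2^2$, so

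$$\|w_{k+1}\|_2^2\le\|w_k\|_2^2+3\|\delta_k\|_2^2.$$

By Lemma 2, $\|\delta_k\|_2=1/(G_k\|u_k\|_2)\le R/G_K^2$. Hence $\|w_K\|_2\le\sqrt{3K}\,R/G_K^2$.

Put $t=K/d$. Claim 2 and the inequality of arithmetic and geometric means give

$$\eta\,(3/2)^t\le\eta+\frac{\|w_K\|_2}{\sqrt d}\le\eta+\frac{\sqrt{3t}\,R}{G_K^2}.$$

Lemma 2 also gives $G_0\le\Gamma R$. For $t>0$ we conclude that

$$G_K^2\le(\Gamma R)^2\,\frac{\sqrt{3t}}{(3/2)^t-1}.$$

If $t\ge4$, then $(3/2)^t-1\ge0.8\,e^{2t/5}$ and $\sqrt{3t}\le3e^{t/15}$, so the fraction is at most $4e^{-t/3}$. If $t<4$, then $G_K\le G_0\le\Gamma R\le2\Gamma R\,e^{-t/6}$. In both cases $G_K\le2\Gamma R\,e^{-t/6}$. □

The proof uses only that the vectors $u$ are nonnegative and have $\ell_1$-norm at most $\Gamma$. It therefore also covers the ReLU dual of [10] for mixed integer states, whenever that dual attains the value $Q(\hat x)$. There $u=((z-\hat x)^+,(\hat x-z)^+)$, the dimension is $2d$, and $\Gamma$ is the $\ell_1$-diameter of the state space.

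The next two examples show that the exponent has the right order and that the trial state must be binary. In both, $Z=[0,1]^d$, $\pi^0=0$, $Q(\hat x)=0$, and $Q=+\infty$ at all points not listed.

**Example 1 (The order of the rate).** Let $\hat x=0$, and let $Q(te_j)=t^2/2-t$ for all $j$ and all $t\in\{1,\tfrac12,\dots,2^{-r}\}$. Each step selects a coordinate with the largest value of $1-\lambda_j$ and halves that value. Hence $G_k=\frac12\,4^{-\lfloor k/d\rfloor}$ for $k<d(r+1)$. ⋄

**Example 2 (A fractional trial state).** Let $\hat x=(\frac12,\frac12)$ and $0<\eta<1$. Let $Q=-1$ at the two points $\hat x+\frac12(\pm1,-\eta)$. The gap in (1.1) is $\max\{0,\,1+(|\pi_1|-\eta\pi_2)/2\}$, and $R=2/\eta$. Polyak's method projects alternately onto two lines. After the first step, each step multiplies the gap by $(1-\eta^2)/(1+\eta^2)$. Halving the gap thus takes order $R^2$ steps, although $d=2$. ⋄

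### 3.2 Binary Copies

With binary copies, the relative gap has a bound that involves no problem data.

**Theorem 2.** *With binary copies, Algorithm 1 satisfies $G_k\le2\sqrt d\,R/(k+1)$ for all $k$. For every integer $r\ge1$,*

$$G_{4dr}\le2^{-r}R/\sqrt d\le2^{-r}G_0.$$

*Proof.* A binary vector has $\|u\|_2^2=\|u\|_1$, so step $i$ increases $\|\lambda\|_1$ by exactly $G_i$. By Lemma 2,

$$(k+1)G_k\le\sum_{i\le k}G_i=\|\lambda_{k+1}\|_1\le2\sqrt d\,R.$$

In particular, $G_{4d}\le R/(2\sqrt d)$.

The iterates from $\lambda_j$ onward are those of the same method with a new reference slope. By Lemma 1(ii), the distance from $\lambda_j$ to $\Lambda$ is at most $\sqrt d\,G_j$. The bound just proved then gives $G_{j+4d}\le G_j/2$. The case $j=0$ of the distance bound gives $R\le\sqrt d\,G_0$. □

**Corollary 1.** *Let $0<\varepsilon<1$ and $\bar\lambda=\lambda_k+G_k\mathbf 1$. The cut (2.2) with multiplier $\bar\lambda$ is valid at all binary states and exactly tight at $\hat x$. It satisfies $\|\bar\lambda\|_2\le(2+\varepsilon)R$ if*

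- *$k\ge6d\ln(2d^{3/2}/\varepsilon)$, with continuous copies, or*
- *$k\ge4d\lceil\log_2(1/\varepsilon)\rceil$, with binary copies.*

*Proof.* Use Lemma 1(ii), the bound $\|\bar\lambda\|_2\le2R+\sqrt d\,G_k$, and Theorems 1 and 2. □

With binary copies, $d$ further calls make the cut Pareto-optimal by sequential lifting [20]. For $j=1,\dots,d$, fix $u_j=1$ and lower $\bar\lambda_j$ to the maximum of $D(u)-\sum_{i\ne j}\bar\lambda_iu_i$. The result is a coordinatewise minimal point of $\Lambda$, so no valid cut dominates it. The norm of its positive part has not increased.

## 4 Approximately Minimal Cuts

From here on the copies are binary. In this section we find the best quality that a given number of calls can guarantee.

### 4.1 Upper Bounds

**Theorem 3.** *With binary copies, a deterministic algorithm finds an $\alpha$-minimal cut using*

*(i) $O(1+d/\alpha)$ calls, for the $\ell_1$-norm and $\alpha\ge2$;*

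*(ii) $O(\log d+d/\alpha^2)$ calls, for the Euclidean norm and $\alpha\ge2$;*

*(iii) $O(d\log(2/\varepsilon))$ calls, for any absolute norm and $\alpha=1+\varepsilon$ with $0<\varepsilon\le1$.*

*The implied constants are absolute.*

*Proof.* If $G(0)=0$, return $0$. Otherwise $r^*>0$. Let $P:=\{\lambda\ge0:\|\lambda\|\le1\}$. We use Grünbaum's theorem [13]: a halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.

**Claim 1.** Let $B>0$ and $\beta\ge4$. With $O(1+d/\beta)$ calls, one can either find a point of $\Lambda\cap BP$ or conclude that $r^*>B/\beta$. For the Euclidean norm, $O(1+d/\beta^2)$ calls suffice.

*Proof of Claim 1:* Start with the body $BP$ and call the oracle at its centroid $\lambda$. If $G(\lambda)=0$, stop. Otherwise the returned $u$ is nonzero, and the halfspace $\{\mu:u^\top\mu\ge u^\top\lambda\}$ contains $\Lambda$. Intersect the body with this halfspace and repeat.

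If $r^*\le B/\beta$, then Lemma 1(i) shows that $\Lambda\cap BP$ contains $\lambda^*+(1-1/\beta)BP$. This set is never cut off, and its volume relative to $BP$ is $(1-1/\beta)^d$. So in this case the process stops within $O(1+d/\beta)$ calls.

For the Euclidean norm we use the perceptron argument [19]. Put $\tau=B/(2\sqrt d)$ and $\mu=0$. Call the oracle at $\mu+\tau\mathbf 1$. If the gap is positive, project $\mu$ onto $\{\mu':u^\top\mu'\ge D(u)\}$ and repeat.

Each projection moves $\mu$ by more than $\tau\|u\|_1/\|u\|_2\ge\tau$, so it lowers $\|\mu-\lambda^*\|_2^2$ by more than $\tau^2$. If $r^*\le B/\beta$, there are at most $4d/\beta^2$ projections. The last point queried then has norm at most $2B/\beta+B/2\le B$. $\diamond$

*Initialization.* We maintain a point $\bar\lambda\in\Lambda$ and numbers $U,\rho$ with $\|\bar\lambda\|\le U\le\rho r^*$.

For (i) and (ii), take $\bar\lambda=G(0)\mathbf 1$, $U=\|\bar\lambda\|$ and $\rho=d$. These values are admissible because the maximizer $u$ at $\lambda=0$ satisfies $u^\top\lambda^*\ge G(0)$.

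For (iii), start at $\lambda=0$. While $G(\lambda)>0$, take the returned $u$, choose $j$ in its support with the least $\|e_j\|$, and add $G(\lambda)$ to $\lambda_j$. This satisfies every inequality with $u_j=1$, so there are at most $d$ steps.

At each step $u^\top\lambda^*\ge D(u)\ge G(\lambda)$. Hence $\lambda^*_i\ge G(\lambda)/d$ for some $i$ in the support of $u$, and $G(\lambda)\|e_j\|\le d\,r^*$. We may therefore take the final point as $\bar\lambda$, with $U=\|\bar\lambda\|$ and $\rho=d^2$.

*Reducing $\rho$.* While $\rho>\max\{\alpha,16\}$, apply Claim 1 with $B=U/2$ and $\beta=\rho/4$. If a point is found, store it and halve $U$. If not, then $r^*>2U/\rho$. In both cases we may halve $\rho$.

Summing the geometric series, this phase uses $O(d/\alpha)$ calls in (i), $O(\log d+d/\alpha^2)$ calls in (ii), and $O(d)$ calls in (iii). If $\alpha\ge16$, we are done.

*Final phase.* Now $\rho\le16$. Put $\varepsilon=\min\{\alpha-1,1\}$ and run the centroid process on $2UP$. When a centroid $\lambda$ lies in $\Lambda$, record it and cut with a subgradient of the norm. Such a cut removes only points of norm at least $\|\lambda\|$.

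The set $\lambda^*+\varepsilon r^*P$ lies in $\Lambda\cap2UP$ and has relative volume at least $(\varepsilon/32)^d$. After $O(d\log(2/\varepsilon))$ calls, one of its points has been removed, necessarily by a norm cut. The point recorded at that step has norm at most $(1+\varepsilon)r^*$. For $2\le\alpha<16$ this phase takes $O(d)$ calls, which is within the bounds (i) and (ii). □

### 4.2 A Matching Lower Bound

All our hard instances have $\hat x=0$, $\pi^0=0$ and $Q=-D$, and they are built from set systems. Let $\mathcal A$ be a family of subsets of $\{1,\dots,d\}$ that contains $\emptyset$. Give each $A\in\mathcal A$ a value $c_A\in[0,d]$, with $c_\emptyset=0$, and put

$$D(u):=\max\{c_A:A\in\mathcal A,\ A\subseteq\operatorname{supp}u\}.$$

Writing $\lambda(A)=\sum_{j\in A}\lambda_j$, we have $\Lambda=\{\lambda\ge0:\lambda(A)\ge c_A\ \forall A\in\mathcal A\}$.

To answer a call, it suffices to find a set

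$$A\in\operatorname*{argmax}_{A'\in\mathcal A}\{c_{A'}-\lambda^+(A')\}.\tag{4.1}$$

Indeed, the indicator vector $u$ of $A\cup\{j:\lambda_j<0\}$ is then a maximizer in (2.1), and $D(u)=c_A$. A fixing can be simulated by setting $\lambda_j=\pm(d+1)$, so we may ignore fixings.

**Theorem 4.** *Let $\alpha\ge1$ and $1\le p<\infty$. Suppose that, on every instance with binary copies, a randomized algorithm makes at most $K$ calls and returns an $\alpha$-minimal cut for the $\ell_p$-norm with probability at least $2/3$. Then $K\ge\max\{1,\,d/(512\alpha^p)\}$.*

*Proof.* For $H\subseteq\{1,\dots,d\}$, let $\mathcal A$ consist of $\emptyset$ and the singletons $\{j\}$ with $j\in H$, each of value 1. Then $(r^*)^p=|H|$. No output is correct for both $H=\emptyset$ and $H=\{1,\dots,d\}$, so $K\ge1$.

Let $q=1/(32\alpha^p)$ and suppose $K<qd/16$. Then $qd>16$. Put each coordinate in $H$ independently with probability $q$.

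The oracle solves (4.1) by inspecting coordinates in increasing order of $\lambda_j^+$, with ties broken by index, until it meets a member of $H$ or runs out. Each call discovers at most one new member. Each newly inspected coordinate is a member with probability $q$, independently of the past. The number $X$ of coordinates ever inspected therefore satisfies $q\,\mathbb E X\le K$. By Markov's inequality,

$$\Pr(X>d/2)\le\tfrac18,\qquad\Pr\big(|H|\ge d/(4\alpha^p)\big)\le\tfrac18.$$

Let $\lambda$ be the output, and let $J$ be the set of uninspected coordinates with $\lambda_j<1$. For $\lambda\in\Lambda$ we need $J\cap H=\emptyset$. Given the inspections and the algorithm's random choices, the uninspected coordinates still belong to $H$ independently with probability $q$. Hence

$$\Pr\big(|J|\ge d/4\text{ and }\lambda\in\Lambda\big)\le e^{-qd/4}\le e^{-4}.$$

Outside these three events, either $\lambda\notin\Lambda$, or more than $d/4$ coordinates of $\lambda$ are at least 1. In the latter case $\|\lambda^+\|_p^p>d/4>\alpha^p|H|$. The algorithm thus succeeds with probability at most $\frac14+e^{-4}<\frac23$, a contradiction. □

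The lower bounds of this paper persist if the value function of the LP relaxation is supplied free of charge. Any $Q:\{0,1\}^d\to[-d,0]$ is the least $\theta$ subject to

$$\theta\ge-d,\qquad 2y\ge1,\qquad y\in\{0,1\},\qquad\theta\ge Q(a)-d\|z-a\|_1-2d(1-y)\quad\forall a\in\{0,1\}^d.$$

These constraints are linear for $z\in[0,1]^d$. Their relaxation has the constant value $-d$, attained at $y=\frac12$. In particular, $\pi^0=0$ is the slope of a Benders' cut.

## 5 Exactly Minimal Cuts

The bound in Theorem 3(iii) grows without limit as $\varepsilon\to0$. In this section we show that deterministic algorithms cannot avoid this growth until they have made almost as many calls as there are states. Randomized algorithms can.

### 5.1 Deterministic Algorithms

**Theorem 5.** *Let $n$ be even with $2\le n\le d$, and let $\ell$ be an integer with $0\le\ell<\frac12\binom n{n/2}$. Let $0\le\varepsilon\le(8d)^{-\ell-1}$. With binary copies, every deterministic algorithm that finds a $(1+\varepsilon)$-minimal cut for the $\ell_1$-norm makes more than $\ell\lfloor d/n\rfloor$ calls on some instance. In particular:*

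*(i) an exactly minimal cut requires $\Omega(2^d/\sqrt d)$ calls;*

*(ii) if $2^{-d}\le\varepsilon\le(8d)^{-3}$, then $\Omega(d\log(1/\varepsilon)/\log^2d)$ calls are required.*

*Proof.* Choose $m=\lfloor d/n\rfloor$ disjoint blocks of $n$ coordinates. Let $\mathcal A$ consist of $\emptyset$ and all sets of size $n/2$ that lie within a block.

An adversary maintains, for each block $b$, an axis-parallel cube of side $w_b$, initially $[0,1]^n$. It also maintains a list of *revealed* sets with fixed values, initially containing only $\emptyset$. For a point $p$ in the product of the cubes, the instance $I(p)$ gives each unrevealed set the value $c_A=p(A)$. The adversary preserves the following for every such $p$:

(a) $c_A\le p(A)$ for every revealed set $A$;

(b) all answers given so far are correct for $I(p)$.

Put $\eta=1/(2m)$. Given a call $\lambda$, define a point $q$ whose part in block $b$ is the upper corner of that block's cube minus $\eta w_b\mathbf 1$. Let $A$ solve (4.1) for $I(q)$. The adversary makes the following updates and answers with $A$.

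- If $A$ is unrevealed and lies in block $b$, put $\delta=\eta w_b/2$ and reveal $c_A=q(A)+\delta|A|$. Replace the cube of this block by $q+\delta\mathbf 1_A+[0,\delta/n]^n$, where $q$ is restricted to the block.
- In all other blocks, or in every block if $A$ was already revealed, move the upper corner down to $q$ and keep the lower corner.

**Claim 1.** These updates preserve (a) and (b).

*Proof of Claim 1:* The new cubes lie inside the old ones, and a newly revealed set satisfies (a) by construction. It remains to check the new answer.

Compare $I(p)$, for $p$ in the new cubes, with $I(q)$ before the update. Previously revealed values are unchanged. Values do not increase in a block whose upper corner was moved to $q$. This settles the case in which $A$ was already revealed.

If $A$ is newly revealed, its value has increased by $\delta|A|$. Any other unrevealed set $A'$ in its block has $|A\cap A'|\le|A|-1$. Its value has therefore increased by at most $\delta(|A|-1)+n\cdot\delta/n=\delta|A|$. So $A$ still solves (4.1). $\diamond$

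Suppose the algorithm stops after at most $m\ell$ calls. Some block $b$ then contains at most $\ell$ nonempty revealed sets. Each call multiplied its side by $1-\eta$ or by $\eta/(2n)$, and the second factor occurred at most $\ell$ times. Since $(1-\eta)^m\ge\frac12$,

$$w_b\ge(1-\eta)^{m\ell}\Big(\frac\eta{2n}\Big)^{\ell}\ge(8d)^{-\ell}.$$

Since $\ell<\frac12\binom n{n/2}$, block $b$ contains two complementary unrevealed sets. In $I(p)$, they force the sum of $\lambda$ over the block to be at least the sum of $p$ over the block. By (a), $p$ satisfies all the inequalities of the block. The block therefore contributes exactly this sum to $r^*$.

Let $p$ and $p'$ agree outside block $b$, and let them be the lower and upper corners of its cube. Then $r^*(I(p'))=r^*(I(p))+nw_b$ and $r^*(I(p))\le d$. By (b), the algorithm's output $\lambda$ must be correct for both instances. Correctness for $I(p')$ gives

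$$\|\lambda^+\|_1\ge r^*(I(p))+nw_b>(1+\varepsilon)\,r^*(I(p)),$$

because $\varepsilon d<w_b$. This contradicts correctness for $I(p)$.

For (i), take $n=2\lfloor d/2\rfloor$ and $\ell=\frac12\binom n{n/2}-1$.

For (ii), take $\ell=\lfloor\log(1/\varepsilon)/\log(8d)\rfloor-1$ and $n=2\lfloor\log_2d\rfloor+4$. The range of $\varepsilon$ is nonempty only if $d\ge23$, so $n\le d$. Also $2\le\ell\le d<2^{n/2-1}\le\frac12\binom n{n/2}$. □

Since $2^d$ calls reveal all of $Q$, part (i) is sharp up to a factor $O(\sqrt d)$. It applies to every deterministic cutting-plane or bundle method that uses this oracle. Its instances involve numbers with exponentially many digits, so it does not exclude bounds that are polynomial in the bit length of the data.

### 5.2 A Randomized Algorithm

**Theorem 6.** *With binary copies and any absolute norm, there is a randomized algorithm that always returns an exactly minimal cut and makes $2^{O(\sqrt{d\log d})}$ calls in expectation.*

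*Proof.* A *face* is a subset of $\{0,1\}^d$ obtained by fixing some coordinates. A multiplier $\lambda$ *violates* a face if $D(u)>\lambda^\top u$ for some $u$ in it. One call decides whether this is so.

Order $\mathbb R^d_+$ lexicographically by $(\|\lambda\|,\lambda_1,\dots,\lambda_d)$. For a family $\mathcal G$ of faces, let $\lambda[\mathcal G]$ be the first point that violates no member of $\mathcal G$. We want $\lambda[\mathcal G]$ when $\mathcal G$ consists of the whole cube.

The points that precede $\lambda[\mathcal G]$ form a convex set, and so do the points that do not violate a given face. By Helly's theorem, some $\mathcal B\subseteq\mathcal G$ with $|\mathcal B|\le d$ satisfies $\lambda[\mathcal B]=\lambda[\mathcal G]$. Call such a subfamily a *basis*.

Let $s=6d^2$ and $b=\lceil\sqrt{d\log_2d}\,\rceil$. The following procedure takes at most $s$ faces, all with the same free coordinates.

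**Algorithm 2 :: Solve($\mathcal G$)**

> **if** no coordinate is free **then** obtain $D$ on each face by one call, and return $\lambda[\mathcal G]$
>
> split every face by fixing its next $b$ free coordinates (or all of them, if fewer remain) in all possible ways
>
> let $\mathcal F$ be the resulting family, and give each member weight 1
>
> **repeat**
>
> &emsp;draw $s$ members of $\mathcal F$ independently, with probabilities proportional to the weights
>
> &emsp;$\lambda\leftarrow$ Solve(the sample)
>
> &emsp;test every member of $\mathcal F$, and return $\lambda$ if none is violated
>
> &emsp;**if** the violated members hold at most a $1/(3d)$ fraction of the weight **then** double their weights

By induction, a returned point is optimal for the sample and feasible for $\mathcal F$. It therefore equals $\lambda[\mathcal F]=\lambda[\mathcal G]$.

**Claim 1.** The expected number of rounds of the loop is $O(d^2)$.

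*Proof of Claim 1:* This is Clarkson's argument [8]. Imagine drawing $s+1$ faces, and fix at most $d$ draws that form a basis for them. Only these draws can be violated by the solution for the other $s$ draws. By symmetry, the expected fraction of the weight that is violated in a round is at most $d/(s+1)<1/(6d)$. So each round either returns or doubles with probability at least $1/2$.

Fix a basis of $\mathcal F$. A sample solution that violates no member of this basis equals $\lambda[\mathcal F]$. Every doubling therefore affects a member of the basis. After $k$ doublings, the total weight is at least $2^{k/d}$ and at most $|\mathcal F|e^{k/(3d)}$. Hence $k\le3d\ln|\mathcal F|=O(d^2)$. $\diamond$

Let $T_i$ be the largest expected number of calls when $i$ levels of splitting remain. We have $T_0\le s$. Since $|\mathcal F|\le s2^b$, Claim 1 gives $T_i\le Cd^2(T_{i-1}+s2^b)$ for an absolute constant $C\ge1$. There are $\lceil d/b\rceil$ levels, so the expected total is at most

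$$s\,2^b\,(2Cd^2)^{\lceil d/b\rceil}=2^{O(\sqrt{d\log d})}.\qquad\square$$

## 6 Concluding Remarks

In [24], binary states are what makes the Lagrangian dual exact. They also make it monotone, and this is why the subgradient method solves it at the center-of-gravity rate. With binary copies, order $d$ MIPs give a tight cut within a constant factor of the least $\ell_1$-norm or Euclidean norm. Fewer MIPs cannot guarantee this, and insisting on the exact $\ell_1$-minimum can make a deterministic method exponentially slower.

We report no computations. The step rule behind the experiments in [24] is not stated there, so Section 3 offers only a possible explanation of those results. Our lower bounds do not apply to methods that exploit the internal structure of the stage problem.

Two questions remain open. One is to close the factor $\log^2d$ between Theorems 3(iii) and 5(ii). The other is whether a randomized algorithm can find an exactly minimal cut with a number of calls that is polynomial in $d$.

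## Appendix

*Proof of Proposition 1.* Partition the coordinates into $m$ groups, each of size at least $\lfloor d/m\rfloor$. For each cut $i$, choose a group on which its $\lambda^+$ sums to at most $\varepsilon/2$. Label $i$ by this group and by the coordinates of $x^i$ outside it. There are at most $m2^{d-\lfloor d/m\rfloor}$ labels.

Suppose $i<i'$ have the same label. Validity of cut $i'$ at $x^i$ gives $Q(x^i)\ge Q(x^{i'})-\varepsilon/2$. The value of cut $i$ at $x^{i'}$ is therefore at least $Q(x^i)-\varepsilon/2\ge Q(x^{i'})-\varepsilon$. Only the first index with each label can be counted. □
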